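# A Universal Parser for Unambiguous Branching Grammars: Large-Scale Trees from a Single String

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2015) suggested that the strings of a language may determine its constituent structure. We show that, at large scales and for a broad class of grammars, a single string usually does. The class consists of the unambiguous context-free grammars, without empty productions, whose number of strings of length $n$ grows like $\gamma^n n^{-3/2}$. This growth is automatic when the grammar is strongly connected and nonlinear.

We give one polynomial-time parser that sees a string and nothing else. For each grammar in the class, and almost all of its strings of almost every length $n$, every true constituent lies within $o(n)$ letters of a constituent of the output, and conversely. Rational weights on the productions are allowed. The proof rests on a rigidity theorem for two grammars that need not generate the same language: if both have this growth and one is unambiguous, they agree in the same sense on the strings that are typical of both.

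## 1 Introduction

A strong learner must recover the trees of a grammar from its strings. Clark (2013, 2015) approached this problem by constructing a canonical grammar from the language. The constructions need finiteness conditions, such as the absence of infinite chains in the syntactic concept lattice. The second paper ends with the suggestion that languages may have an intrinsic structure which can be learned without semantic information.

Later positive results also restrict the form of the grammar or its algebra. Clark and Fijalkow (2020) learn probabilistic grammars whose nonterminals have anchor words and whose ambiguity is limited. Parley et al. (2026) treat grammars of uniform depth. Kuriyama (2026) builds canonical grammars from primes relative to a finite monoid. In all of this work the structure is extracted from a whole language or distribution.

We show that the large-scale structure can belong to the individual string. Say that a weighted grammar obeys the *3/2 law* if the total weight of its trees with $n$ leaves is of order $\gamma^n n^{-3/2}$, at the lengths that occur. For an unweighted unambiguous grammar this is a property of the language alone. All our grammars are free of empty productions and unary cycles. We prove two theorems.

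* **Rigidity (Theorem 1).** Take two weighted grammars that obey the 3/2 law, at least one of them unambiguous. Draw a tree with $n$ leaves from each, coupled in any way. The probability that the trees have the same yield but differ on the scale of $n$ tends to zero. No relation between the two languages is assumed.
* **Universal parsing (Theorem 2).** There is a single polynomial-time map from strings to trees that works for every unambiguous grammar with rational weights obeying the 3/2 law. On a random string of length $n$ it returns the true tree up to an error of $o(n)$ letters, with probability tending to one.

In both theorems $n$ tends to infinity outside a set of density zero. We obtain no rate of convergence.

The parser uses the familiar rule of choosing the grammar that best compresses its input (Horning, 1969; Barron and Cover, 1991). The usual justification of that rule is that it finds the right distribution, which is impossible from one string. The new point is that a wrong grammar which wins the comparison still has the right tree.

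Section 2 gives definitions and Section 3 the learning criterion. Section 4 reduces the problem to grammars whose recursion passes through the start symbol. Section 5 shows that one suitable constituent shared by two trees forces many others. Section 6 finds such a constituent, by replacing the ascending chain condition on the lattice with convergence in measure. Section 7 proves the theorems. An example and a discussion follow.

## 2 Preliminaries

### 2.1 Strings, Languages and Contexts

Fix a finite alphabet $\Sigma$. A *context* is an expression $c=u\Box v$ with $u,v\in\Sigma^*$. We put $c\odot w=uwv$ and $|c|=|uv|$. Contexts compose by $(cc')\odot w=c\odot(c'\odot w)$. A *pointed string* is a string with one marked position. Wrapping it in a context keeps the mark.

### 2.2 Grammars

A *grammar* $G$ is a context-free grammar with start symbol $S$ and a positive real weight on each production. An unweighted grammar has all weights equal to 1. We always assume that no right-hand side is empty, that there is no cycle $A\Rightarrow^+A$, and that every nonterminal occurs in some parse tree. The language is $\mathcal L(G)$.

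The weight of a tree is the product of the weights of its productions. Let $Z_n$ be the total weight of the trees whose yield has length $n$. When $Z_n>0$, dividing by $Z_n$ gives a distribution $P_n$ on these trees, and hence on their yields. If $G$ is unweighted and unambiguous, $P_n$ is uniform on $\mathcal L(G)\cap\Sigma^n$. When $Z_n=0$ we put $P_n=0$.

**Definition 1.** *$G$ obeys the 3/2 law if $\mathcal L(G)$ is infinite and, for some $\rho>0$, the nonzero values of $\rho^n n^{3/2}Z_n$ lie between two positive constants.*

For a nonterminal $A$, let $G_A$ be the part of $G$ reachable from $A$, with start symbol $A$. Let $y_A(z)$ be the generating function of its trees by yield length, and let $\rho_A$ be the radius of convergence. The $y_A$ are the least nonnegative solution of the polynomial system $y=\Phi(z,y)$ read off the productions. Any nonnegative *supersolution*, that is, any $x$ with $\Phi(z,x)\le x$, bounds them from above.

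**Definition 2.** *$G$ is branching if $S$ derives a form with two occurrences of $S$, and $\rho_A>\rho_S$ for every $A$ that derives no form containing $S$.*

Every strongly connected nonlinear grammar is branching. It may also have further nonterminals with finite languages, such as lexical categories.

We use one analytic result (Bell et al., 2006, Theorem 28 and the proof of Corollary 12).

**Fact.** *Let $T(z)$ and $E(z,y)$ be power series with nonnegative coefficients and zero constant terms, with $T=E(z,T)$. Suppose that $E$ is nonlinear in $y$ and depends on $z$. Suppose that $T$ has radius $\rho\in(0,\infty)$, that $T(\rho)<\infty$, and that $E(\rho+\varepsilon,T(\rho)+\varepsilon)<\infty$ for some $\varepsilon>0$. Then $E_y(\rho,T(\rho))=1$. The coefficients of $T$ are asymptotic to $C\rho^{-n}n^{-3/2}$ on one residue class, for some $C>0$, and vanish off it.*

### 2.3 Trees

A *constituent* of a tree is the interval spanned by one of its nodes, including the leaves. For two trees over the same string, $d(t,t')$ is the least $m$ such that every constituent of either tree has both end points within $m$ of those of some constituent of the other. This is a Hausdorff distance, so it satisfies the triangle inequality.

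For positions $x_1,x_2,x_3$, write $x_1x_2|x_3$ if some constituent contains $x_1$ and $x_2$ but not $x_3$. In a given tree at most one of the three relations of this kind holds. Two trees *agree* on the triple if one of the relations holds in both.

**Lemma 1.** *For every $\varepsilon>0$ there is an $\eta>0$ with the following property, for all large $n$. If two trees over a string of length $n$ agree on three independent uniform positions with probability more than $1-\eta$, then their distance is at most $\varepsilon n$.*

*Proof.* Choose $k$, depending only on $\varepsilon$, so that $k$ independent uniform positions meet every interval of at least $\varepsilon n$ letters with probability more than $1/2$. Put $\eta=1/(2k^3)$. Then some set $X$ of positions meets every such interval and has all its triples agreed.

A set $Y\subseteq X$ with at least two elements is the trace on $X$ of a constituent iff $x_1x_2|x_3$ for all distinct $x_1,x_2\in Y$ and all $x_3\in X\setminus Y$. Singletons are traces of leaves. So the two trees have the same nonempty traces. Intervals with the same nonempty trace have end points within $\varepsilon n$. A constituent with empty trace is within $\varepsilon n$ of a leaf. □

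### 2.4 The Syntactic Concept Lattice

For a language $L$ and a context $c$, put $c^\triangleleft=\{w: c\odot w\in L\}$. The intersections of these sets are the *closed sets* of $L$, and they form its syntactic concept lattice. The sets $c^\triangleleft$ themselves are the meet-semi-irreducible concepts of Clark (2015).

If $S\Rightarrow^* uSv$ in a grammar for $L$, then $uLv\subseteq L$, and so

$$c^\triangleleft\subseteq\big((u\Box v)\,c\big)^\triangleleft. \tag{1}$$

Climbing a parse tree through its $S$-nodes therefore gives an ascending chain in the lattice. We do not assume that such chains stabilise.

## 3 Weak and Strong Learning

A weak learner finds the language, and a strong learner also finds the trees. We ask for the tree of one string, given only that string. A *parser* is a map $U$ that takes each nonempty string to an unlabelled tree over it.

**Definition 3.** *A parser $U$ recovers $G$ if, for every $\varepsilon>0$,*

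$$\lim_{M\to\infty}\frac1M\sum_{n\le M}P_n\big\{t: d\big(t,U(\mathrm{yield}(t))\big)>\varepsilon n\big\}=0 .$$

Equivalently, the probability of error tends to zero outside a set of lengths of density zero. The lengths in an infinite context-free language have positive density, so the condition is not vacuous.

**Example 1.** *Some restriction on the grammars is needed. The unambiguous grammars $S\to aS\mid a$ and $S\to Sa\mid a$ give $a^n$ trees at distance at least $n/4-1$, so no parser recovers both. The grammar $S\to SS\mid a$ obeys the 3/2 law, but its strings of length $n$ carry no information about its trees.*

## 4 Clauses

Let $G$ be branching. We call a node labelled $S$ a *clause*. Cutting a parse tree at its clauses leaves *fragments*. These are partial trees with root $S$ and no other interior $S$, whose leaves are letters or copies of $S$. The latter leaves are *holes*.

The reduction to one type, and the decomposition along a spine used below, are standard for branching processes (Miermont, 2008; Lyons et al., 1995).

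**Lemma 2.** *A branching grammar obeys the 3/2 law. Its fragment weights can be rescaled, without changing any $P_n$, so that:*

1. *the fragments have total weight 1, and so do the parse trees;*
2. *the mean number of holes of a fragment is 1, and some fragment has at least two;*
3. *the number of leaves of a fragment has an exponential moment;*
4. *$Z_n\sim Cn^{-3/2}$ on one residue class, and $Z_n=0$ off it.*

*Proof.* Put $\rho=\rho_S$. It is positive, because a tree with $n$ leaves has $O(n)$ nodes. A derivation with two occurrences of $S$ gives $y_S\ge \kappa z^m y_S^2$ for some $\kappa>0$ and $m\ge0$. Hence $\rho<\infty$ and $y_S(\rho)<\infty$. Every $y_A(\rho)$ is then finite.

Let $V_0$ be the strongly connected component of $S$. Treat the other $y_A$ as coefficients; they converge beyond $\rho$. The Jacobian $H(z)$ of the equations for $V_0$ is nonnegative and irreducible. Differentiating the system gives $Hy'\le y'$ for $0<z<\rho$. So $H(\rho)$ has spectral radius at most 1.

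By the Perron–Frobenius theorem, deleting the row and column of $S$ leaves a matrix $H_0$ of spectral radius less than 1. Choose $v>0$ with $H_0v<v$. For small $\theta>0$, the vector $y(\rho)+\theta v$ is a strict supersolution of the equations for $V_0\setminus\{S\}$. It remains one when the parameters $z=\rho$ and $y_S=y_S(\rho)$ are increased slightly.

Let $E(z,y)$ be the generating function of fragments, with $z$ marking letters and $y$ marking holes. We have just shown that it converges beyond $(\rho,y_S(\rho))$. Also $y_S=E(z,y_S)$, and $E$ is nonlinear in $y$. The Fact therefore applies.

Multiply the weight of a fragment with $m$ letters and $h$ holes by $\rho^m y_S(\rho)^{h-1}$. This multiplies the weight of a tree of length $n$ by $\rho^n/y_S(\rho)$, and the four claims follow. □

From now on branching grammars are rescaled in this way. A *pointed tree* is a parse tree with a marked letter. Its *spine* is the sequence of clauses above the mark. We decompose it into the following pieces.

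* A *step* is a fragment with one distinguished hole and a parse tree in each other hole. These are its *side trees*. By Lemma 2 the steps have total weight 1.
* A *tip* is a pointed tree whose mark lies in the root fragment. The tips have total weight $\Delta\in(0,\infty)$, the mean number of letters in a fragment.
* A *path* is a finite sequence of steps, each placed in the distinguished hole of the preceding one.

Every pointed tree is uniquely a path $s_1\cdots s_k$ followed by a tip. We call $k$ the *depth* of the path and of the pointed tree. A bar denotes the yield, so $\bar p$ is a context and $\bar t$ is a pointed string.

At each depth, the weights make the steps independent and identically distributed. The yield of a step has at least one letter. It has letters to the left of the hole with positive probability, and likewise to the right.

For a set $X$ of paths or of pointed trees, let $X[N]$ be the total weight of its members of depth less than $N$. Its *density* is

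$$\operatorname{den}(X)=\limsup_{N\to\infty}X[N]/N .$$

For the set of all pointed trees, $X[N]=\Delta N$.

**Lemma 3.** *For every $\eta>0$ there is a $C$ such that, for all $N\ge1$, each of these sets has weight at most $\eta N$:*

1. *the pointed trees of depth less than $N$ and length more than $CN^2$;*
2. *the pointed trees of length at most $N^2$ and depth at least $CN$.*

*Proof.* Let $\ell$ be the number of letters in a random step. Lemma 2 gives $\mathbb E\min(\ell,m)=O(\sqrt m)$, and $\Pr[\ell>m]\ge \kappa m^{-1/2}$ for some $\kappa>0$.

By Markov's inequality, $N$ steps have more than $CN^2/2$ letters with probability $O(C^{-1/2})$. The weight of the tips with more than $C/2$ letters tends to zero as $C$ grows. This proves the first claim. The second set has weight at most

$$\Delta\sum_{k\ge CN}(1-\kappa/N)^k\le \Delta\kappa^{-1} e^{-\kappa C}N. \qquad\square$$

A *framed grammar* is a pair $(G,c_0)$ with $G$ branching and $c_0$ a context. It generates the strings $c_0\odot u$ for $u\in\mathcal L(G)$. Its trees are those of $G$, with the letters of $c_0$ attached to a new root, and they keep their weights.

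Every grammar obeying the 3/2 law is nearly a finite mixture of framed grammars. The proof uses the fact that nested critical components change the exponent, which is familiar from Banderier and Drmota (2015).

**Lemma 4.** *Let $G$ obey the 3/2 law and let $\eta>0$. There is a $K$ such that, for all large $n$ with $Z_n>0$, the following holds with $P_n$-probability at least $1-\eta$. Some node spans all but at most $K$ letters and has a label $A$ with $G_A$ branching.*

*Proof.* Rescale the letters so that $\rho=1$. Every $y_A$ has coefficients $O(n^{-3/2})$, since $A$ occurs in some fixed context. Dividing by the values $y_A(1)$ turns $G$ into a probabilistic grammar with almost surely finite trees. Neither change affects $P_n$ or the property of being branching.

Call $A$ *critical* if the mean matrix of its strongly connected component has spectral radius at least 1. If we stop a derivation at critical nonterminals, we get a subcritical branching process with bounded offspring. Its size has an exponential moment.

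Let $A$ be critical. It derives a form with two occurrences of $A$. Otherwise the mean matrix of its component would be irreducible and substochastic with a deficient row, and its spectral radius would be less than 1.

Let $R_A(z)$ be the generating function of the partial trees $A\Rightarrow^*uAv$. Then $R_A(1)$ is the mean number of $A$-nodes in a tree rooted at $A$, which is infinite. The mean length is then infinite too, so $\rho_A=1$. It follows that $G_A$ is branching if no other critical component is reachable from $A$.

Suppose one is reachable, and take $B$ in a lowest such component. Count pointed trees rooted at $A$, splitting them at the last $A$ above the mark. This gives $y_A'(z)\ge\kappa R_A(z)y_B'(z)$ near 1, for some $\kappa>0$. By Lemma 2, $y_B'(z)$ is at least a constant times $(1-z)^{-1/2}$. But $y_A'(z)=O((1-z)^{-1/2})$ and $R_A(z)\to\infty$, a contradiction. So $G_A$ is branching for every critical $A$.

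Now stop the derivation from $S$ at critical nonterminals, and suppose that it has $\ell$ leaves. Given this part, the final length is a sum $X$ of $\ell$ independent terms. Each takes the value $m$ with probability $O(m^{-3/2})$.

For large $n$, failure means that $X=n$ and that the terms other than the largest add up to more than $K$. The largest is at least $n/\ell$. Summing over its index and conditioning on the other terms bounds the probability by

$$O(n^{-3/2})\,\mathbb E\big[\ell^{5/2}\,1_{X>K}\big].$$

The expectation tends to zero as $K$ grows. Dividing by $\Pr[X=n]$, which is of order $n^{-3/2}$, proves the lemma. □

Take the highest node of the kind in Lemma 4. There are finitely many possibilities for the part of the tree outside it. Given that part, the string has the distribution of a framed grammar $(G_A,c_0)$. The true tree is within distance $K$ of the framed tree. If $G$ is unambiguous, so is $G_A$.

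## 5 Shared Clauses

In this section and the next, $(G,c_0)$ and $(G',c_0')$ are framed grammars and $G'$ is unambiguous. Put $L'=\mathcal L(G')$. Paths and trees without primes belong to $G$. The *sentence* of a pointed tree $t$ is $c_0\odot\bar t$.

The two grammars may place their clause boundaries differently. We therefore look for a clause of $G$ which becomes a clause of $G'$ when it is extended by a fixed context $r$.

**Definition 4.** *For a context $r$ define*

$$\begin{aligned}
\mathrm{Out}_r&=\{\text{paths }p: c_0\bar p=c_0'\,\bar p'\,r\text{ for some path }p'\text{ of }G'\},\\
\mathrm{Mid}_r&=\{\text{paths }q: r\bar q=\bar q'\,r\text{ for some path }q'\text{ of }G'\},\\
\mathrm{In}_r&=\{\text{pointed trees }t: r\odot\bar t\in L'\}.
\end{aligned}$$

*A clause on the spine splits a pointed tree as $pt$. It is an $r$-clause if $p\in\mathrm{Out}_r$ and $t\in\mathrm{In}_r$. The context $r$ is persistent if $\mathrm{Out}_r$ and $\mathrm{In}_r$ both have positive density.*

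If a pointed tree has an $r$-clause, then $(G',c_0')$ generates its sentence. The span of the $r$-clause, extended by $r$, is the span of a clause in the unique tree of $G'$.

The set $\mathrm{Mid}_r$ is a monoid. Moreover $\mathrm{Out}_r\mathrm{Mid}_r\subseteq\mathrm{Out}_r$ and $\mathrm{Mid}_r\mathrm{In}_r\subseteq\mathrm{In}_r$. Write $\mathrm{Mid}_r^+$ for its nonempty paths, and define the irreducible elements

$$O=\mathrm{Out}_r\setminus\mathrm{Out}_r\mathrm{Mid}_r^+,\qquad
Q=\mathrm{Mid}_r^+\setminus\mathrm{Mid}_r^+\mathrm{Mid}_r^+,\qquad
I=\mathrm{In}_r\setminus\mathrm{Mid}_r^+\mathrm{In}_r .$$

**Lemma 5.** *The pointed trees with an $r$-clause are the products $p\,q_1\cdots q_m\,t$ with $p\in O$, $q_i\in Q$, $t\in I$ and $m\ge0$. The junctions of such a product are exactly its $r$-clauses, so the factorisation is unique.*

*Proof.* Induction on depth gives $\mathrm{Out}_r=OQ^*$, $\mathrm{Mid}_r=Q^*$ and $\mathrm{In}_r=Q^*I$. This proves the first claim, and shows that every junction is an $r$-clause.

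Suppose that two distinct $r$-clauses of one pointed tree are joined by the path $q$. Their extended spans are strictly nested. Since $G'$ is unambiguous, both are clauses of the same tree of $G'$. So they are joined there by a path $q'$, and $r\bar q=\bar q'r$. Thus $q\in\mathrm{Mid}_r^+$.

An $r$-clause that is not a junction would therefore split one of the factors, contrary to its irreducibility. □

The next proof is the elementary renewal argument (Feller, 1968).

**Lemma 6.** *Let $r$ be persistent and let $\theta>0$. Consider the pointed trees of depth less than $N$ that have an $r$-clause, but also have at least $\theta N$ consecutive spine clauses none of which is an $r$-clause. Their total weight is $o(N)$.*

*Proof.* By Lemma 5, the products $\mathrm{Out}_r\,I$ and $O\,\mathrm{In}_r$ represent each of their members once. Hence

$$\mathrm{Out}_r[N]\,I[N]\le2\Delta N,\qquad O[N]\,\mathrm{In}_r[N]\le2\Delta N .$$

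Since $r$ is persistent, $I$ and $O$ have finite total weights. Then $\mathrm{Out}_r=O\,\mathrm{Mid}_r$ shows that $\mathrm{Mid}_r$ has positive density.

Let $Q(z)$ be the generating function of $Q$ by depth. As $O$ and $I$ are nonempty, Lemma 5 shows that $Q$ generates $\mathrm{Mid}_r$ freely. The generating function of $\mathrm{Mid}_r$ is at most $1/(1-z)$, and so it equals $1/(1-Q(z))$ for $z<1$.

Positive density implies that $(1-Q(z))/(1-z)$ is bounded along some sequence $z\to1$. Therefore $Q$ has total weight 1 and finite mean depth. In particular its members of depth at least $\theta N$ have weight $o(1/N)$. The members of $O$ and $I$ of such depth have weight $o(1)$.

A tree of the kind described has $m<N$ factors from $Q$, and some factor has depth at least $\theta N$. For each $m$ these trees have weight $o(1)+m\cdot o(1/N)$, uniformly in $m$. Summing over $m$ gives $o(N)$. □

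## 6 Ascending Chains

We must now find a persistent $r$, knowing only that the two grammars give comparable weights to many sentences. Let $F(w)$ and $F'(w)$ be the total weights of $w$ in the two framed grammars. Fix $\delta>0$. Call a tree of $G$ *shared* if its sentence $w$ satisfies $F'(w)\ge\delta F(w)$.

The idea is as follows. A recurrence argument gives a long path that can be completed to a shared tree in two ways: by a small tip, and by a far larger tree. The small completion shows that the path is also a typical context for $G'$. It therefore lies at the top of a random chain of closed sets of $L'$. The large completion belongs to the top set. The measures of the sets converge, so it usually belongs to an early set as well.

**Lemma 7.** *Let $B_K$ be the set of shared pointed trees that have no $r$-clause for any persistent $r$ with $|r|\le K$. Then $\operatorname{den}(B_K)\to0$ as $K\to\infty$.*

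*Proof.* The sets $B_K$ decrease. Suppose that all their densities exceed $\varepsilon\Delta$, where $\varepsilon>0$. Choose $N_1<N_2<\cdots$ with $B_i[N_i]>\varepsilon\Delta N_i$.

*Two completions of one path.* Take random steps $s_1,s_2,\ldots$, and random tips $e_1,e_2,\ldots$ drawn in proportion to weight. Take $k_i$ uniform in $\{0,\ldots,N_i-1\}$. All these choices are independent. Put

$$p_i=s_1\cdots s_{k_i},\qquad t_i=p_ie_i,$$

and let $\nu_i$ be the distribution of $t_i$. Each event $\{t_i\in B_i\}$ has probability more than $\varepsilon$.

By the Cauchy–Schwarz inequality, among more than $2/\varepsilon^2$ such events some two intersect in probability more than $\varepsilon^2/2$. This is the usual proof of the Poincaré–Khintchine recurrence theorem. By Ramsey's theorem we may pass to a subsequence in which every two do so. Since the $B_i$ decrease, we may renumber it.

There are countably many contexts. So, after passing to a further subsequence, the limit

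$$\varphi(c)=\lim_{l\to\infty}\nu_l(\mathrm{In}_c)$$

exists for every $c$. It is the limiting measure of the closed set $c^\triangleleft$ of $L'$, and it is monotone in that set.

Fix $i$ and let $l>i$. Except with probability at most $N_i/N_l$, we have $k_l\ge k_i$, and then $t_l=p_it$ for a pointed tree $t$. Given $p_i$ and $e_i$, the probability that this happens with a specified $t$ is at most $\nu_l(t)$. Define

$$\psi(p)=\limsup_{l\to\infty}\nu_l\{t: pt\in B_l\}.$$

Letting $l\to\infty$ and using the reverse Fatou lemma gives, for every $i$,

$$\mathbb E\big[1_{B_i}(t_i)\,\psi(p_i)\big]\ge\varepsilon^2/2. \tag{2}$$

We show that the left-hand side tends to zero.

*The chain.* Let $t'$ be a pointed tree of $G'$ of depth $k$. For $m\le k$, let $t'_m$ consist of its last $m$ steps and its tip. For a pointed string $v$, let $c_m^v$ be the context with

$$c_m^v\odot v=\overline{t'_m}$$

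as pointed strings, if there is one. Put $\varphi_m^v=\varphi(c_m^v)$, and put $\varphi_m^v=0$ if there is none. Once $c_m^v$ exists, so do the later contexts. By (1), $\varphi_m^v$ is nondecreasing in $m$.

Start from a random tip of $G'$ and add independent steps above it for ever. The sequence $\varphi_m^v$ increases to a limit $\varphi_\infty^v\le1$. Hence

$$a_m^v:=\mathbb E[\varphi_\infty^v-\varphi_m^v]\longrightarrow0\qquad(m\to\infty). \tag{3}$$

*Comparison with $G'$.* If $t_i$ is shared, its sentence is $c_0'\odot u'$ with $u'\in L'$. With probability $1-o(1)$, the context $\bar p_i$ has at least $|c_0'|$ letters on each side. The span of the tip $e_i$ then lies inside $u'$. Let $\mathcal E_i$ be the event that $t_i\in B_i$ and the tip lies inside $u'$. On this event, let $t'$ be the tree of $u'$ in $G'$, with the same mark as $t_i$, and let $k$ be its depth.

The pointed trees of $G$ with a given sentence $w$ and a given mark have total weight $F(w)$. When they are shared this is at most $F'(w)/\delta$, and $F'(w)$ is the weight of $t'$. So for every pointed tree $\tau$ of $G'$,

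$$\Pr[\mathcal E_i,\ t'=\tau]\le\frac{\operatorname{weight}(\tau)}{\delta\Delta N_i}. \tag{4}$$

Let $\Delta'$ be the total weight of the tips of $G'$. Given $\eta>0$, make the following choices in order.

* Choose a finite set $V$ of pointed strings with $\Pr[\bar e_i\notin V]\le\eta$.
* Choose an integer $C$ with $\Pr[\mathcal E_i,\ k\ge CN_i]\le\eta$ for all $i$. Part 1 of Lemma 3 for $G$ bounds the length. Part 2 for $G'$, together with (4), then bounds $k$.
* By (3), choose $m$ with $\frac{C\Delta'}{\delta\Delta}\sum_{v\in V}a_m^v\le\eta$.
* Choose $K$ so that a random pointed tree of $G'$ of depth $m$ has more than $K$ letters with probability at most $\eta\delta\Delta/(C\Delta')$.

Let $\mathcal E_i^*$ be the part of $\mathcal E_i$ on which $\bar e_i\in V$, $m\le k<CN_i$, and $t'_m$ has at most $K$ letters. By (4), $\Pr[\mathcal E_i,\ k<m]=o(1)$. Using (4) also for the condition on $t'_m$, we get

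$$\Pr[t_i\in B_i,\ \text{not }\mathcal E_i^*]\le3\eta+o(1).$$

*The contradiction.* Work on $\mathcal E_i^*$. Put $v=\bar e_i$ and $c=c_k^v$, so that $c_0\bar p_i=c_0'c$. If $p_it\in B_l$, then $p_it$ is shared, and hence $t\in\mathrm{In}_c$. Thus $\psi(p_i)\le\varphi_k^v$.

Suppose that $r=c_m^v$ exists. Then $|r|\le K$, $p_i\in\mathrm{Out}_r$ and $\mathrm{In}_r\subseteq\mathrm{In}_c$. For $t\in\mathrm{In}_r$, the tree $p_it$ has an $r$-clause. If $r$ is persistent, this tree is therefore not in $B_l$ for $l\ge K$, and so $\psi(p_i)\le\varphi_k^v-\varphi_m^v$. In every case

$$\psi(p_i)\le(\varphi_k^v-\varphi_m^v)+\sum_{\substack{|r|\le K\\ r\text{ not persistent}}}\varphi(r)\,1[p_i\in\mathrm{Out}_r].$$

By (4), the expectation of the first term on $\mathcal E_i^*$ is at most

$$\frac{CN_i\,\Delta'}{\delta\Delta N_i}\sum_{v\in V}a_m^v\le\eta .$$

The second term is a finite sum. If $r$ is not persistent, there are two cases. Either $\mathrm{In}_r$ has density zero, and then $\varphi(r)=0$. Or $\mathrm{Out}_r$ has density zero, and then $\Pr[p_i\in\mathrm{Out}_r]\to0$.

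The left-hand side of (2) is thus at most $4\eta+o(1)$. For small $\eta$ this is a contradiction. □

## 7 The Universal Parser

**Definition 5.** *Let $G$ and $G'$ be grammars or framed grammars, with $G'$ unambiguous. For a string $w$ of length $n$ generated by $G'$, let $\mu(w)$ be the $P_n$-probability that $G$ produces $w$ with a tree at distance more than $\varepsilon n$ from its tree in $G'$. Summing over these strings, put*

$$D_n^\varepsilon(G,G')=\sum_{w}\min\big(\mu(w),P_n'(w)\big).$$

Under any coupling of $P_n$ and $P_n'$, this bounds the probability that the two trees have the same yield and are at distance more than $\varepsilon n$.

**Lemma 8.** *For two framed grammars, the second unambiguous, and every $\varepsilon>0$, we have $\frac1M\sum_{n\le M}D_n^\varepsilon\to0$.*

*Proof.* At the lengths that both grammars generate, their normalising constants have a bounded ratio. So the sentences with $F'(w)<\delta F(w)$ contribute $O(\delta)$ to $D_n^\varepsilon$. We may therefore fix $\delta$ and consider only shared trees.

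By Lemma 1, it suffices to show that the following event has probability tending to zero on average over $n$: the tree is shared, and it does not agree with the tree of $G'$ on three independent uniform positions. The frames are bounded, so we may choose the positions in the yield of the tree of $G$.

Give each pointed tree of length at most $M$ its weight divided by $\sqrt M$. Call its mark $x_1$, and choose $x_2,x_3$ independently and uniformly. This measure is symmetric in the three positions. It gives each length $n\le M$ that occurs a mass of order $(nM)^{-1/2}\ge1/M$. So it is enough to show that the event has mass tending to zero.

We discard six sets in turn. Each has arbitrarily small mass for large $M$, once its constant is chosen suitably.

1. Discard the trees shorter than $\theta_0M$. Their mass is $O(\sqrt{\theta_0})$.
2. Discard the trees of depth at least $N=\lceil C\sqrt M\rceil$. Their mass is small for large $C$, by Lemma 3. Implied constants may now depend on $\theta_0$ and $C$.
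3. Call a side tree *large* if it has at least $\theta_1M$ letters. Discard the cases in which $x_2$ or $x_3$ is not in a large side tree. A step has on average $O(\sqrt{\theta_1M})$ letters outside its large side trees. The tip has fewer than $\theta_1M$ letters with probability $1-o(1)$. The mass is therefore $O(\sqrt{\theta_1})+o(1)$.
4. Discard the trees with two distinct large side trees at most $\theta_2N$ steps apart, including two in the same step. At each depth below $N$, the mean number of such pairs is $O\big(N(\theta_2N+1)/(\theta_1M)\big)$. The mass is $O(\theta_2/\theta_1)+o(1)$.
5. Discard $B_K$, whose mass is small for large $K$ by Lemma 7. For each persistent $r$ with $|r|\le K$, also discard the trees of Lemma 6 with $\theta=\theta_2$.
6. Discard the cases in which $x_2$ or $x_3$ is within $K$ letters of an end point of a spine clause. The mass is $O(KN/M)=o(1)$.

Take a remaining shared tree in which $x_2$ and $x_3$ lie in different side trees. Say that the side tree of $x_2$ is the lower one. More than $\theta_2N$ consecutive spine clauses contain $x_1$ and $x_2$ but not $x_3$. By 5, one of them is an $r$-clause with $|r|\le K$. By 6, its extension still omits $x_3$. So $x_1x_2|x_3$ holds in both trees.

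Outside a set of small mass, failure to agree thus requires $x_2$ and $x_3$ to lie in the same side tree. In that case $x_2x_3|x_1$ holds in the tree of $G$. By symmetry, outside another set of small mass it also requires $x_1x_3|x_2$. These two relations cannot both hold. □

**Theorem 1.** *Let $G$ and $G'$ be grammars with positive real weights that obey the 3/2 law, and let $G'$ be unambiguous. For every $\varepsilon>0$,*

$$\lim_{M\to\infty}\frac1M\sum_{n\le M}D_n^\varepsilon(G,G')=0 .$$

*Proof.* Fix $\eta>0$ and apply Lemma 4 to both grammars. For large $n$, each distribution is a part of mass at most $\eta$ plus a combination of distributions of framed grammars, with coefficients at most 1. The framed grammars come from finite lists $H_i$ and $H_j'$ that do not depend on $n$. Each $H_j'$ is unambiguous.

Passing to framed trees changes distances by a bounded amount. The minimum of two nonnegative numbers is subadditive in each of them. So for large $n$,

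$$D_n^\varepsilon(G,G')\le2\eta+\sum_{i,j}D_n^{\varepsilon/2}(H_i,H_j').$$

Apply Lemma 8 and let $\eta\to0$. □

To define the parser we need a list of candidates. The value $y_A(z)$ is finite iff the polynomial system of $G_A$ has a nonnegative solution at $z$. So $\rho_A>\rho_S$ is a first-order statement about the reals. By the decidability of that theory (Tarski, 1951), we can decide whether a grammar with rational weights is branching.

Fix a program that lists all framed grammars with rational weights as $H_1,H_2,\ldots$. Write $P_{i,n}$ for their distributions. The list includes ambiguous grammars.

**Definition 6.** *On an input $w$ of length $n$, the parser $U$ does the following.*

* *It runs the listing program for $n$ machine steps.*
* *Among the grammars listed, it keeps those in which $w$ has exactly one tree.*
* *It selects the least $i$ that maximises $2^{-i}P_{i,n}(w)$, and returns the tree of $w$ in $H_i$, without its labels.*

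*If no grammar is kept, it returns the tree of height one.*

**Theorem 2.** *The parser $U$ runs in polynomial time. It recovers every unambiguous grammar with rational weights that obeys the 3/2 law.*

*Proof.* At most $n$ grammars are listed, each of size at most $n$. Chart parsing counts the trees of $w$, computes their weight and computes $Z_n$. The trees involved have polynomially many nodes, so the rational numbers have polynomially many bits. This proves the time bound.

By Lemma 4, it suffices to show that $U$ recovers each unambiguous framed grammar $H_j$. For large $n$, this grammar is listed, and it is kept on every string that it generates. If $U$ selects $i$ on such a string $w$, then

$$P_{j,n}(w)\le2^{j-i}P_{i,n}(w). \tag{5}$$

Summing (5) shows that $U$ selects an index greater than $L$ with probability at most $2^{j-L}$.

Now fix $i\le L$. Suppose that $U$ selects $i$ and returns a tree at distance more than $\varepsilon n$ from the true one. This is the only tree of $w$ in $H_i$. So in Definition 5, for the pair $(H_i,H_j)$, we have $\mu(w)=P_{i,n}(w)$. By (5),

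$$P_{j,n}(w)\le2^j\min\big(\mu(w),P_{j,n}(w)\big).$$

The probability of error is therefore at most

$$2^{j-L}+2^j\sum_{i\le L}D_n^\varepsilon(H_i,H_j).$$

Average over $n$, apply Lemma 8, and let $L\to\infty$. □

In particular, take a language whose nonzero numbers of strings of length $n$ are of order $\gamma^nn^{-3/2}$. The one parser $U$ recovers every unweighted unambiguous grammar for it.

## 8 Example

Consider these unweighted grammars. All three are unambiguous and branching.

$$\begin{aligned}
G_1:&\quad S\to ab\mid aSb\mid abS\mid aSbS\\
G_2:&\quad S\to ab\mid aSb\mid Sab\mid SaSb\\
G_3:&\quad S\to ab\mid aTb,\qquad T\to S\mid ST
\end{aligned}$$

The first two generate the nonempty Dyck words. On $(ab)^m$, one tree branches to the right and the other to the left, and their distance is linear in the length. So no parser can be right on every string, and the exceptional strings in Theorem 2 are unavoidable.

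The third generates the Dyck words enclosed by one matching pair of brackets. These are asymptotically a quarter of the Dyck words of each length. A learner that named the right language on almost all strings of $G_3$ would be wrong on about a quarter of the strings of $G_1$. Thus $U$ finds the trees in a setting where weak learning is impossible.

Take $G=G_3$ and $G'=G_1$, with empty frames. The context $r=\Box$ is persistent. Every pointed tree is in $\mathrm{In}_r$. A nonempty path is in $\mathrm{Out}_r$ iff its final hole comes immediately before a closing $b$.

The lattice of the Dyck language has the strictly ascending chain

$$(a\Box b)^\triangleleft\subset(a^2\Box b^2)^\triangleleft\subset\cdots .$$

So the language fails the chain condition of the construction from all primes in Clark (2015). The measure $\varphi$ of Lemma 7 equals 1 all along this chain.

Finally, exchange $a$ and $b$ in $G_1$. Long strings of both versions have the substring frequencies of a fair coin. But one version brackets the hills of the associated walk, and the other its valleys. Substring frequencies therefore do not determine the structure. This does not conflict with Theorem 1, since the two languages are disjoint.

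## 9 Discussion and Conclusion

Clark (2015) sought a canonical grammar for each language. For unambiguous grammars obeying the 3/2 law we have found a canonical large-scale tree for almost every string. It depends neither on the grammar nor on the language. The constituents concerned are forced: any rival in the class that gives the strings comparable probability has them too.

This is compatible with the non-identifiability of the parameters of probabilistic grammars found by Hsu et al. (2012). Labels, productions and small constituents may all vary. Hierarchical structure has also been inferred from single strings by compression (Nevill-Manning and Witten, 1997). We know of no earlier guarantee that such a method recovers the tree of an unknown recursive grammar.

The results have several limits.

* The parser is not practical, and the compactness argument in Lemma 7 gives no rate. Nothing follows about sentences of ordinary length.
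* We do not know whether the exceptional set of lengths can be removed.
* Theorem 1 allows real weights, but Theorem 2 needs a countable list of candidates.
* Only one of the grammars in Theorem 1 may be ambiguous. For two ambiguous grammars, the natural question is whether their conditional distributions on large-scale trees agree on the strings typical of both.
* Example 1 shows that the growth condition cannot simply be dropped. Unambiguous languages can also have exponents such as $5/4$ (Banderier and Drmota, 2015), and we leave that case open.

The proof also bears on the suggestion in Clark (2015) that chain conditions govern the existence of canonical structure. The chains that matter here are those met while climbing a parse tree. They need not terminate. It is enough that their measures converge, and they always do.
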